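\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Frob}{\mathrm{Frob}}
\newcommand{\op}{\mathrm{op}}

\title{One entrywise identity explains why interneurons\\
accelerate statistical whitening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
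\maketitle

\begin{abstract}
A recurrent circuit can learn to whiten its inputs through direct connections
or through interneurons. Lipshutz, Pehlevan and Chklovskii proved that large
initial weights delay learning linearly in the first case but only
logarithmically in the second. In this work, we give a simpler proof that
treats the two circuits together. In an eigenbasis of the current recurrent
weights, with eigenvalues $a_i$, the $(i,j)$ entry of the error decays at rate
$(a_i+a_j)/(a_ia_j)$ with direct connections and at rate $(a_i+a_j)^2/(a_ia_j)$
with interneurons. The acceleration is therefore the inequality
$(a+b)^2\ge4ab$. The same argument removes the assumption of a spectral
initialization from the bounds for direct connections, and it improves the
constant in the general bound for interneurons from $1/2$ to the optimal $1/4$.
\end{abstract}

\section{Introduction}

Correlated neural responses are redundant, and removing redundancy has long
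been proposed as a goal of sensory processing \citep{barlow1961}. Recurrent
networks can learn to do so with local plasticity rules \citep{pehlevan2015},
but the speed of learning depends on the wiring. \citet[Propositions 1 and
2]{lipshutz2023} compared a whitening network with direct recurrent connections
to one with interneurons. They showed that the convergence time of the former
grows at least linearly in the size of the initial weights, while that of the
latter grows at most logarithmically. Is there an elementary reason for this
difference?

Their proof, which is the only one we know of, uses a different method for each
network. For direct connections, they assume that the initial weights share the
eigenvectors of the input covariance, following the treatment of feedforward
networks by \citet{saxe2014}, and reduce the dynamics to scalar equations. For
interneurons, they differentiate a Lyapunov function and rearrange traces of
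noncommuting matrices until, with the help of matrix square roots, a remainder
term is recognized as a squared norm. For general initializations the remainder
is then discarded, at the cost of a factor of 2.

In this work, we keep their Lyapunov function but diagonalize the current
\emph{weights} instead of the covariance, one instant at a time. This requires
no assumption on the initialization, and it turns every matrix product in the
problem into a multiplication of entries by scalars. The two networks then
differ by a single factor $a_i+a_j$, and the trace computation is not needed.

The device itself is standard for the Lyapunov equation \citep{bhatia2007} and
in the stability analysis of square root iterations \citep{higham1986}.
\citet{arora2018} use a similar idea for deep linear networks, where they
describe overparameterization as a preconditioner that is diagonal in the
singular vectors of the current weights. Later work on whitening circuits adds
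gain modulation \citep{duong2023}. Global convergence has also been studied for
a related principal subspace network, by contraction theory
\citep{centorrino2025} and by a trace computation with a similar Lyapunov
function \citep{lipshutz2026}; those results concern different differential
equations.

In summary, our contribution is an identity with a three-sentence proof (Lemma
\ref{lem:rates}) and the observation that it yields the convergence rates of
both networks from every initialization. We recover both propositions of
\citet{lipshutz2023} in stronger form, after correcting one misprinted constant.
Beyond calculus, we use only the spectral theorem and the basic existence and
uniqueness theory for ODEs.

\section{Statistical whitening networks}

Let $\vx\in\mathbb{R}^n$ be a centered input with positive definite covariance
$\mC$. Write $\vu_1,\dots,\vu_n$ for orthonormal eigenvectors of $\mC$ and
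$\lambda_1^2,\dots,\lambda_n^2$ for the corresponding eigenvalues, where
$\lambda_i>0$, and set $\lmax:=\max_i\lambda_i$. Each network responds with
$\vy=\mA^{-1}\vx$ for a symmetric positive definite matrix $\mA$. The output
covariance differs from the identity by
\begin{align}\label{eq:G}
  \mG:=\mA^{-1}\mC\mA^{-1}-\mI_n=\mA^{-1}\mE\mA^{-1},
  \qquad\text{where}\qquad \mE:=\mC-\mA^2.
\end{align}
Thus the output is white exactly when the error $\mE$ vanishes.

With direct recurrent connections, $\mA=\mM$ is the matrix of lateral weights,
and the learning rule is $\mM\gets\mM+\eta(\vy\vy^\top-\mI_n)$. With $k\ge n$
interneurons, $\mA=\mW\mW^\top$ for an $n\times k$ weight matrix $\mW$, which
must have rank $n$ for the response to be defined. The interneuron activities
are $\vz=\mW^\top\vy$, and the rule is $\mW\gets\mW+\eta(\vy\vz^\top-\mW)$.

\section{Analyses of the continuous dynamics}

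We first recall the bounds to be proved, then state the entrywise identity and
apply it to each network. Complete proofs are in Appendix \ref{apdx:proofs}.

\subsection{Gradient flows and convergence times}

The flows associated with the averaged learning rules are $\dot\mM=\mG$ and
$\dot\mW=\mG\mW$, where a dot denotes $d/dt$. They have unique solutions for all
$t\ge0$ (Appendix \ref{apdx:existence}). Since $\mG$ is symmetric, the product
rule gives
\begin{align}
  \dot\mA&=\mG&&\text{(direct connections)},\label{eq:direct}\\
  \dot\mA&=\mA\mG+\mG\mA&&\text{(interneurons)}.\label{eq:inter}
\end{align}
Let $\ell(t):=\|\mE(t)\|_\Frob$. Throughout, we fix $0<\epsilon<\ell(0)$ and
study the convergence time
\begin{align*}
  \tau_\epsilon:=\min\{t\ge0:\ell(t)\le\epsilon\}.
\end{align*}
The initialization $\mA_0:=\mA(0)$ is called \emph{spectral} if
$\mA_0\vu_i=\sigma_i\vu_i$ for some $\sigma_1,\dots,\sigma_n>0$. Propositions 1
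and 2 of \citet{lipshutz2023} consist of four statements:
\begin{itemize}
  \item[(a)] Direct connections, $\mA_0$ spectral, $\sigma_i\le\lambda_i$ for
  all $i$: \ $\tau_\epsilon\le\frac{\lmax}{2}\log(\ell(0)/\epsilon)$.
  \item[(b)] Direct connections, $\mA_0$ spectral,
  $\epsilon<\sigma_i^2-\lambda_i^2$: \
  $\tau_\epsilon\ge\sigma_i-\sqrt{\lambda_i^2+\epsilon}$.
  \item[(c)] Interneurons, $\mA_0$ spectral: \
  $\tau_\epsilon=\frac14\log(\ell(0)/\epsilon)$.
  \item[(d)] Interneurons, $\mA_0$ arbitrary: \
  $\tau_\epsilon\le\frac12\log(\ell(0)/\epsilon)$.
\end{itemize}
Statement (a) is printed there with $\sqrt{\lmax}$ in place of $\lmax$. That
version follows from (a) when $\lmax\le1$ and is false when $\lmax>1$ (Appendix
\ref{apdx:constant}).

\subsection{Entrywise decay rates}

The map $\mX\mapsto\mA\mX+\mX\mA$ appears once when we differentiate $\mA^2$.
According to \eqref{eq:inter}, interneurons make it appear a second time.

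\begin{lemma}\label{lem:rates}
Fix $t\ge0$ and a constant orthonormal basis in which
$\mA(t)=\diag(a_1,\dots,a_n)$. In this basis, at time $t$,
\begin{align}\label{eq:rates}
  \dot E_{ij}=-r_{ij}E_{ij},\qquad r_{ij}:=\frac{(a_i+a_j)^p}{a_ia_j},
\end{align}
where $p=1$ for direct connections and $p=2$ for interneurons. Consequently,
\begin{align}\label{eq:dl}
  \frac{d}{dt}\ell(t)^2=-2\sum_{i,j}r_{ij}E_{ij}^2.
\end{align}
\end{lemma}

Different times call for different bases, but $\ell$ is the same in all of them,
so eigenvectors never have to be differentiated. In particular, if $r_{ij}\ge r>0$
for all $i,j$ at all times, then $e^{2rt}\ell(t)^2$ is nonincreasing by
\eqref{eq:dl}, and so
\begin{align}\label{eq:time}
  \ell(t)\le e^{-rt}\ell(0),\qquad
  \tau_\epsilon\le\frac1r\log\frac{\ell(0)}{\epsilon}.
\end{align}

\subsection{Gradient flow analysis of the network with direct connections}

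Here $r_{ij}=1/a_i+1/a_j$, so learning is fast if the weights are small. Large
weights take a long time to shrink, because $\dot\mM\succeq-\mI_n$.

\begin{proposition}\label{prop:direct}
Start the network with direct connections from any symmetric positive definite
$\mM_0$, and let $\Lambda:=\max\{\lmax,\|\mM_0\|_\op\}$. Then, for every unit
vector $\vv$,
\begin{align*}
  \vv^\top\mM_0\vv-\sqrt{\vv^\top\mC\vv+\epsilon}
  \;\le\;\tau_\epsilon\;\le\;
  \frac\Lambda2\log\frac{\ell(0)}{\epsilon}.
\end{align*}
\end{proposition}

Under the hypotheses of (a) we have $\Lambda=\lmax$, so the upper bound gives
(a). The lower bound with $\vv=\vu_i$ gives (b).

\subsection{Gradient flow analysis of the network with interneurons}

Here $r_{ij}=(a_i+a_j)^2/(a_ia_j)$. The extra factor makes the rates independent
of the scale of the weights, and none of them is smaller than 4.

\begin{proposition}\label{prop:inter}
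Start the network with interneurons from any $\mW_0$ of rank $n$. Then
\begin{align*}
  \tau_\epsilon\le\frac14\log\frac{\ell(0)}{\epsilon},
\end{align*}
with equality if $\mW_0\mW_0^\top$ is spectral.
\end{proposition}

This gives (c), and it gives (d) with the constant halved.

\section{Discussion}

We derived the convergence rates of two whitening networks from one entrywise
identity. To compare the networks, start both from the same $\mA_0$, with
$s:=\|\mA_0\|_\op\ge\lmax$. Take $\vv$ to be a top eigenvector of $\mA_0$, and
note that $-s^2\mI_n\preceq\mE(0)\preceq s^2\mI_n$, so $\ell(0)\le\sqrt n\,s^2$.
The propositions give
\begin{align*}
  \tau_\epsilon^{\text{direct}}\ge s-\sqrt{\lmax^2+\epsilon},\qquad
  \tau_\epsilon^{\text{interneurons}}\le\frac12\log s
  +\frac14\log\frac{\sqrt n}{\epsilon}.
\end{align*}
The linear versus logarithmic separation therefore also holds for nonspectral
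initializations, where \citet{lipshutz2023} observed it numerically. With
interneurons, spectral initializations are in fact the slowest among those with
a given initial error.

Like the original results, ours concern the continuous flows. It would be
interesting to know whether the rates $r_{ij}$ also lead to a short analysis of
the online learning rules at finite step size.

\appendix

\section{Existence of solutions}\label{apdx:existence}

Existence for all time is taken for granted in the original proof; we include
the routine verification. The whitening objective $U(\mA):=\Tr(\mA^{-1}\mC+\mA)$
has gradient $-\mG$. Its derivative along the flow of $\mM$ (resp.\ $\mW$) is
therefore $-\|\mG\|_\Frob^2$ (resp.\ $-2\|\mG\mW\|_\Frob^2$). Hence every
eigenvalue $a$ of $\mA(t)$ satisfies
\begin{align*}
  a+a^{-1}\min_i\lambda_i^2\le U(\mA(t))\le U(\mA_0).
\end{align*}
So $\mM(t)$ (resp.\ $\mW(t)$) stays in a compact set of positive definite
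(resp.\ rank $n$) matrices. The vector field is smooth on such matrices, so the
unique local solution extends to all $t\ge0$.

\section{The constant in statement (a)}\label{apdx:constant}

This appendix is not used in the proofs. Order the eigenvalues so that
$\lambda_1=\lmax$, and take a spectral initialization with $\sigma_1<\lambda_1$
and $\sigma_i=\lambda_i$ for $i>1$. In the basis $\vu_1,\dots,\vu_n$, the
solution of \eqref{eq:direct} is $\diag(a(t),\lambda_2,\dots,\lambda_n)$, where
$\dot a=\lambda_1^2/a^2-1$, so $a(t)$ increases from $\sigma_1$ toward
$\lambda_1$. The only nonzero entry of $\mE$ decays at rate
$2/a(t)\le2/\sigma_1$, and thus
\begin{align*}
  \tau_\epsilon\ge\frac{\sigma_1}{2}\log\frac{\ell(0)}{\epsilon}.
\end{align*}
Since $\sigma_1$ can be arbitrarily close to $\lmax$, the constant $\lmax/2$ in
(a) is optimal for every $\mC$. In particular, it cannot be replaced by
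$\sqrt{\lmax}/2$ when $\lmax>1$. Our convention that $\mC$ has eigenvalues
$\lambda_i^2$ is the one in Lemma 1 of \citet{lipshutz2023}. If the symbol
$\lmax$ in their bound is instead read as the top eigenvalue of $\mC$, their
bound is exactly (a).

\section{Proofs of the main results}\label{apdx:proofs}

\subsection{Proof of Lemma \ref{lem:rates}}

\begin{proof}
Since $\mA(t)$ is diagonal, \eqref{eq:G} reads $G_{ij}=E_{ij}/(a_ia_j)$, and the
map $\mX\mapsto\mA\mX+\mX\mA$ multiplies the $(i,j)$ entry by $a_i+a_j$. By
\eqref{eq:direct} and \eqref{eq:inter}, the matrix
$-\dot\mE=\mA\dot\mA+\dot\mA\mA$ is the result of applying this map $p$ times to
$\mG$, which is \eqref{eq:rates}. Differentiating $\ell^2=\sum_{i,j}E_{ij}^2$
gives \eqref{eq:dl}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:direct}}

The lower bound starts from the inequality
$\frac{d}{dt}\vv^\top\mM\vv\ge-1$, which is also noted in
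\citet[Appendix C.2]{lipshutz2023}.

\begin{proof}
For a fixed unit vector $\vv$, equation \eqref{eq:direct} gives
\begin{align}\label{eq:form}
  \frac{d}{dt}\vv^\top\mM\vv=(\mM^{-1}\vv)^\top\mC(\mM^{-1}\vv)-1.
\end{align}
Suppose the top eigenvalue of $\mM$ reaches a level $\mu>\Lambda$ for the first
time at $t>0$, with unit eigenvector $\vv$. Then $\vv^\top\mM\vv$ equals $\mu$ at
time $t$ and is smaller before, yet its derivative \eqref{eq:form} at $t$ is at
most $\lmax^2/\mu^2-1<0$, a contradiction. So $r_{ij}=1/a_i+1/a_j\ge2/\Lambda$
at all times, and \eqref{eq:time} gives the upper bound.

For any unit vector $\vv$, the derivative \eqref{eq:form} is at least $-1$.
Hence, at time $\tau_\epsilon$,
\[
  \vv^\top\mM_0\vv-\tau_\epsilon\le\vv^\top\mM\vv\le\|\mM\vv\|
  =\sqrt{\vv^\top(\mC-\mE)\vv}\le\sqrt{\vv^\top\mC\vv+\epsilon}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:inter}}

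\begin{proof}
Since $(a_i+a_j)^2\ge4a_ia_j$, the bound is \eqref{eq:time} with $r=4$.

In the basis $\vu_1,\dots,\vu_n$, the right side of \eqref{eq:inter} is diagonal
whenever $\mA$ is. By uniqueness of solutions, a spectral initialization
therefore keeps $\mA$, and with it $\mE$, diagonal. Only the rates $r_{ii}=4$
then contribute to \eqref{eq:dl}, so $\ell(t)=e^{-4t}\ell(0)$ and equality holds.
\end{proof}

\end{document}
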